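# When Can Structural Change in a Cointegrated System Be Smooth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent model of smooth structural change lets the long-run matrix of a vector error-correction model move while the rank and the short-run coefficients stay fixed. This paper asks whether two $I(1)$ regimes can always be joined in this way, and shows that they cannot. With $p\ge2$ variables, rank one and stable short-run dynamics, a smooth transition always exists when the lag order $k$ is at most two. For each $k\ge3$ and each rank $1\le r<p$, there are stable short-run dynamics and two regimes such that every continuous path between them passes through an explosive system. For fixed $p$ and $r$, the largest possible number of mutually unreachable regimes has exact order $k^{r(2p-r)}$.

This obstruction also determines what a test of $C^1$-smoothness can detect. Call a break forced if no smooth transition exists at the true short-run coefficients nor, when these are unknown, at any nearby ones. Under Gaussian errors and piecewise $C^2$ alternatives, no test has power above its size against a break that is not forced, while one test with vanishing size is consistent against every forced break.

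## 1 Introduction

The vector error-correction model (VECM) describes the long run of an integrated system through a reduced-rank matrix $\Pi=\alpha\beta'$ (Engle and Granger, 1987; Johansen, 1995). Change in this matrix has been modelled in two ways. Seo (1998) and Hansen (2003) allow discrete breaks. Bierens and Martins (2010) and Gao, Peng and Yan (2023) let one of its two factors vary smoothly, and Phillips, Li and Gao (2017) study smooth change in a cointegrating regression.

Liao and Wang (2026) let both factors leave their initial values after a known intervention. The rank and the short-run coefficients are held fixed, and a bootstrap test asks whether the path of $\Pi$ is continuously differentiable. This treats smoothness as a matter for the data, whichever regime the system moves to. A prior question appears not to have been asked: given the old regime and the new one, does a smooth transition between them exist?

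This paper makes three contributions. First, it finds the lag order at which the answer changes for rank one and stable short-run dynamics. Transitions always exist with at most two lags, and can fail to exist with three. The failure occurs at every rank $1\le r<p$. It can involve the adjustment coefficients alone or, in large enough systems, the cointegrating vector alone.

Second, it counts the classes of regimes that cannot reach one another. The rank-$r$ matrices have dimension $d=r(2p-r)$. For fixed $p\ge2$ and $r$, the maximal number of classes has exact order $k^d$, and this order is attained on an open set of stable short-run coefficients.

Third, it shows that these classes are the testable content of the smoothness hypothesis. Under Gaussian errors, and with size taken over all smooth admissible paths, a piecewise $C^2$ alternative can be detected if and only if its break is forced. Kinks are never forced.

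Section 2 sets up the model and Section 3 gives the geometric results. Section 4 treats testing, Section 5 returns to the simulation design of Liao and Wang, and Section 6 concludes. Proofs are in Appendix A.

## 2 Admissible regimes in the smoothly changing model

The closest mathematical work concerns stabilising feedback gains. Gryazina and Polyak (2006) count stability regions for families with few parameters. Bu, Mesbahi and Mesbahi (2019) show that a scalar gain for a plant of order $n$ has at most $\lceil n/2\rceil$ stabilising intervals. Feng and Lavaei (2020) obtain exponentially many components by restricting the pattern of a matrix gain. The preprint arXiv:2612.42821 shows that the set of stabilising gains is empty or contractible up to order two and can be disconnected at order three. Löfberg (2026) and Barkai and Shames (2026) impose several constraints on one gain by placing them at separate frequencies, a device also used below.

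In that work the plant can be designed freely. Here it is dictated by the VECM: only the last autoregressive coefficient moves, under a rank constraint, and unit roots must be preserved. To my knowledge the existing results do not cover this family.

On the statistical side, hypotheses that are dense in their alternatives are known to be untestable (Bahadur and Savage, 1956; Bertanha and Moreira, 2020). The usual remedy is to bound the smoothness, as in Casini and Perron (2021). What is new here is that the $I(1)$ condition leaves something to test without such a bound.

### 2.1 Model setup and transition classes

Let $p\ge2$ and $1\le r\le p$. The model of Liao and Wang (2026) is

$$\Delta X_t=\Pi(t/T)X_{t-k}+\sum_{i=1}^{k-1}\Gamma_i\Delta X_{t-i}+\mu+\varepsilon_t,\qquad t=1,\dots,T, \tag{1}$$

where $\Pi(\cdot)$ is constant on $[0,\delta^*]$, $0<\delta^*<1$, and $t^*=\lfloor\delta^*T\rfloor$ is the intervention date. Write $\Gamma=(\Gamma_1,\dots,\Gamma_{k-1})$. For a fixed matrix $\Pi$, put

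$$\Gamma(z)=I-\sum_{i}\Gamma_iz^i,\qquad \Phi(z)=(1-z)\Gamma(z)-z^k\Pi,$$

$$G(\lambda)=(\lambda-1)\lambda^{k-1}\Gamma(1/\lambda),\qquad \chi_\Pi(\lambda)=\det\{G(\lambda)-\Pi\}.$$

Every real monic matrix polynomial $G$ of degree $k$ with $G(1)=0$ arises from some $\Gamma$. The *roots* of the system are the zeros of $\chi_\Pi$, which are the eigenvalues of the companion matrix. The nonzero roots are the reciprocals of the zeros of $\det\Phi$. The following terms are used throughout.

- $\Gamma$ is *stable* if $\det\Gamma(z)\ne0$ for $|z|\le1$.
- $\Pi$ is *admissible* if it has rank $r$, exactly $p-r$ roots equal one, and all other roots have modulus below one. This is the usual $I(1)$ condition. The set of such matrices is $\mathcal A_r(\Gamma)$, and its connected components are the *classes*.
- $\Pi$ is *explosive* if some root has modulus above one.
- Two admissible matrices are *separated* if every continuous path of real matrices between them, of whatever ranks, contains an explosive matrix. Separated matrices lie in different classes.

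If $\operatorname{rank}\Pi\le r$, expanding the determinant in the minors of $\Pi$ gives

$$\chi_\Pi(\lambda)=(\lambda-1)^{p-r}f_\Pi(\lambda),\qquad f_\Pi\text{ monic of degree }pk-p+r, \tag{2}$$

and $f_\Pi(1)=0$ if the rank is below $r$. So $\Pi$ is admissible exactly when $f_\Pi$ is *Schur*, meaning that all its zeros have modulus below one.

Admissibility is therefore an open condition on $(\Gamma,\Pi)$ among matrices of rank $r$. Each class is a connected open subset of a smooth manifold of dimension $d=r(2p-r)$. Two regimes can be joined by a smooth admissible path if and only if they lie in the same class.

### 2.2 Remark on the root condition

Liao and Wang assume that $X_t$ is $I(1)$ without listing a root condition. I impose the condition at every date, as Gao, Peng and Yan (2023) do. Lemma 1 shows the cost of dropping it: a continuous passage between separated regimes makes the data exponentially large.

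The phenomenon is multivariate. If $p=r=1$, the admissible set is an interval for every $k$, by a classical argument. Suppose that $G-a$ and $G-b$ have all their zeros in a closed disc. The Gauss–Lucas theorem applied to $(G-a)^m(G-b)^n$ shows that $G-(na+mb)/(m+n)$ does too. Scalar examples from control theory thus cannot be transplanted.

### 2.3 Assumptions for testing

**Assumption 1 (Errors and nuisance parameters).** The $\varepsilon_t$ are i.i.d. $N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/K,K]$ for a fixed $K$. The initial values are non-random, $\mu$ is unrestricted, and $\Gamma$ belongs to a given set $\mathcal S$. This set may be a single point or the whole space.

**Assumption 2 (Piecewise smooth paths).** The interval $[0,1]$ is partitioned into finitely many intervals of positive length, the first being $[0,\delta^*]$. On each, $\Pi(\cdot)$ agrees with a $C^2$ map from the closure of that interval into $\mathcal A_r(\Gamma)$.

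Theorems 1–3 use neither assumption.

## 3 Theory for smooth transitions

### 3.1 A sign obstruction

**Lemma 1.**

(i) *Suppose that $G(\lambda_0)$ is real for some $\lambda_0\in\mathbb C$ with $|\lambda_0|>1$. Two admissible matrices at which $\chi_\Pi(\lambda_0)$ has opposite signs are separated.*

(ii) *Under Assumption 1, if $\Pi(\cdot)$ is continuous and explosive at some $\delta_0\in(\delta^*,1)$, then $P(\max_{t\le T}\|X_t\|\ge e^{cT})\to1$ for some $c>0$.*

For real $\lambda_0$, all admissible matrices give the same sign, so the useful points in part (i) are complex. The proof is in Appendix A.

### 3.2 Existence of smooth transitions

**Theorem 1.**

(i) *The set of pairs $(\Gamma,\Pi)$ with $\Pi\in\mathcal A_r(\Gamma)$ is connected. In particular, there is exactly one class when $k=1$.*

(ii) *If $k=2$, $r=1$ and $\Gamma$ is stable, there is exactly one class.*

(iii) *Let $k=2$ and $r=1$, and let $\Gamma_1$ have distinct eigenvalues. Then $\mathcal A_1(\Gamma)$ is nonempty if and only if $|1+\operatorname{tr}\Gamma_1|<p+1$. In that case there are $\max(1,2^{u-1})$ classes, where $u$ counts the real eigenvalues $\gamma$ with $|\gamma|\ge1$ or $|1+\operatorname{tr}\Gamma_1-\gamma|\ge p$.*

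Part (i) is elementary. It shows that any obstruction comes from holding the short-run coefficients fixed. Part (iii) shows that stability cannot be dropped from part (ii). The proof is in Appendix A.

### 3.3 Non-existence of smooth transitions

**Theorem 2.**

(i) *Let $k\ge3$ and $1\le r<p$. There are diagonal $\Gamma_i$, with $\Gamma$ stable, and two separated admissible matrices with the same cointegrating space.*

(ii) *Let $k\ge4$, $r=1$ and $p\ge2k+1$. There are strictly triangular $\Gamma_i$ of arbitrarily small norm, and two separated admissible matrices with the same adjustment vector.*

The example in part (i) has persistent short-run dynamics. Part (ii) shows that persistence is not the cause, since there $\det\Gamma(z)\equiv1$. The small norm in part (ii) is obtained by a change of units. The proof is in Appendix A.

### 3.4 The number of classes

**Theorem 3.** *Let $p\ge2$, $1\le r\le p$ and $d=r(2p-r)$.*

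(i) *For every $\Gamma$, there are at most $6(8rpk)^d$ classes.*

(ii) *If $k>88p^4$, there are at least $\{k/(88p^4)\}^d$ matrices and a nonempty open set of stable $\Gamma$ such that, for every $\Gamma$ in this set, the matrices are admissible and pairwise separated.*

*Hence, for fixed $p$ and $r$, the maximal number of classes has exact order $k^{d}$ as $k\to\infty$.*

The constants are not optimised. The upper bound is a routine use of real algebraic geometry, and the main work is the lower bound.

Each of $n$ frequencies is made to carry a root that leaves the unit disc when one entry of $\Pi$ is near one chosen level. These walls cut out about $(n/p^2)^d$ boxes with admissible centres. The difficulty is to build the walls with $O(n)$ lags while keeping all other roots under control. This is done with polynomial matrices of determinant one. The proof is in Appendix A.

## 4 Testing algorithm for forced breaks

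Together with their rank and boundary assumptions and the root condition, the smoothness hypothesis of Liao and Wang reads

$$H_0:\quad \Gamma\in\mathcal S,\ \text{ and }\ \Pi:[0,1]\to\mathcal A_r(\Gamma)\text{ is constant on }[0,\delta^*]\text{ and }C^1\text{ on }[\delta^*,1].$$

The *size* of a test is the supremum of its rejection probability over $H_0$ and the nuisance parameters in Assumption 1.

A path satisfying Assumption 2 has a *forced break* if the following holds for every $\Gamma'$ in some neighbourhood of $\Gamma$ in $\mathcal S$: the values of the path do not all lie in one class of $\mathcal A_r(\Gamma')$. When $\Gamma$ is known, this says that the path visits two classes. A jump between two of the matrices in Theorem 3(ii) is forced even when $\Gamma$ is unrestricted.

The test compares the residual variance of candidate paths with the pre-intervention variance. The use of residual sums of squares to obtain honest confidence sets goes back to Li (1989) and Baraud (2004). For sequences $\theta=(\Gamma,\Pi_1,\dots,\Pi_T)$ and Frobenius norms, define

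$$\operatorname{dist}_T(\theta,\tilde\theta)^2=\frac1T\sum_{t=1}^T\min\{1,\|\Gamma-\tilde\Gamma\|^2+\|\Pi_t-\tilde\Pi_t\|^2\}.$$

The procedure has four steps.

1. Fit an unrestricted VAR($k$) with intercept to $t\le t^*$ by least squares. Let $\hat\Sigma$ be the residual covariance matrix, with divisor $t^*$.
2. A *candidate* consists of $\tilde\Gamma$, $\tilde\mu$ and a sequence $\tilde\Pi_t$ of the form $A_l+B_lt/T$ on each of at most $T^{2/3}$ blocks of consecutive dates. All entries of $\tilde\Gamma,\tilde\mu,A_l,B_l$ lie in $T^{-2}\mathbb Z\cap[-\log T,\log T]$.
3. A candidate *fits* if its residuals $e_t$ in (1) satisfy $T^{-1}\sum_{t\le T}e_t'\hat\Sigma^{-1}e_t\le p+T^{-1/8}$.
4. Reject if some fitting candidate is at distance more than $1/\log T$ from every sequence $(\Gamma,\Pi(1/T),\dots,\Pi(1))$ allowed by $H_0$.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold.*

(i) *If the path has no forced break, then for every $T$ and every test, the rejection probability is at most the size.*

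(ii) *The size of the test above tends to zero. Against every fixed path with a forced break, its power tends to one.*

Part (i) covers every continuous path, and so every kink. When $r=1$, $k\le2$ and $\Gamma$ is stable, it covers every jump as well. It concerns size over the whole null, and does not exclude tests that are valid pointwise or under a bound on the derivative.

Part (ii) needs no knowledge of the classes visited or of the break dates. It establishes detectability; the search is not meant as a practical algorithm. The proof is in Appendix A.

## 5 The simulation design revisited

The simulations of Liao and Wang (2026) use $p=k=2$, $r=1$ and a stable matrix $\Gamma_1$ with trace $0.11$ and determinant $0.0031$. Put $a=-\beta'\alpha$ and $b=-\beta'\operatorname{adj}(\Gamma_1)\alpha$. Then

$$f_\Pi(\lambda)=\lambda^3-1.11\lambda^2+(0.1131+a)\lambda-(0.0031+b).$$

Every regime in their abrupt-break design (Scenario 3) has $0.18\le a\le0.61$ and $0\le b\le0.04$. On this rectangle the coefficients $c_i$ of $\lambda^i$ satisfy the Schur conditions $|c_0+c_2|<1+c_1$ and $|c_1-c_0c_2|<1-c_0^2$.

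By Theorem 1(ii), all these regimes lie in one class. The rejection rate of $0.923$ that they report as power at their largest sample size is thus also a rejection rate under a steep but smooth admissible path. Their test has to be read as a test of a restricted, slowly varying null.

Their empirical tests use $p=3$, $r=1$ and $k=3$, where forced breaks are possible. The short-run estimates needed to examine that case are not reported.

## 6 Conclusion

With constant short-run coefficients, a change of cointegration regime may have no smooth non-explosive route. For fixed $p\ge2$ and $r$, the maximal number of mutually unreachable regimes has order $k^{r(2p-r)}$. Under Gaussian errors, the forced breaks are exactly the piecewise $C^2$ alternatives that can be told apart from all smooth admissible paths. Letting the short-run coefficients move removes the obstruction.

The examples are constructed, and I make no claim about how often forced breaks arise in estimated systems. I have also not settled whether a stable $\Gamma$ gives a single class when $k=2$ and $r\ge2$.

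## Appendix A

### Proof of Lemma 1

*Part (i).* Along a path of real matrices, $\chi_\Pi(\lambda_0)$ is real and continuous. It therefore vanishes somewhere, and there $\lambda_0$ is a root.

*Part (ii).* Let $\mathbf M$ be the companion matrix at $\delta_0$. Choose $1<\theta_1<\theta_2$ such that no eigenvalue has modulus in $[\theta_1,\theta_2]$ and some eigenvalue has larger modulus. Split $x=x^u+x^s$ along the corresponding invariant subspaces. Take norms with $\|\mathbf Mx^u\|\ge\theta_2\|x^u\|$ and $\|\mathbf Mx^s\|\le\theta_1\|x^s\|$.

Every matrix close enough to $\mathbf M$ preserves the cone $\|x^s\|\le\|x^u\|$, and on it multiplies $\|x^u\|$ by at least $(\theta_1+\theta_2)/2$. So the product $\Psi$ of the companion matrices over the dates $t_1<t\le t_2$ in a small fixed neighbourhood of $\delta_0$ has $\|\Psi\|\ge e^{2cT}$, for some $c>0$ and large $T$.

Let $Y_t=(X_t',\dots,X_{t-k+1}')'$. Given the data up to $t_1-k$, the vector $Y_{t_1}$ is a fixed invertible transformation of $k$ innovations, plus a constant. Hence $\operatorname{Var}Y_{t_1}\ge c'I$ and $\operatorname{Var}Y_{t_2}\ge c'\Psi\Psi'$. Some coordinate of $Y_{t_2}$ is thus Gaussian with standard deviation at least $c''e^{2cT}$. It falls in $[-e^{cT},e^{cT}]$ with probability $O(e^{-cT})$. ∎

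### Proof of Theorem 1

*Part (i).* Pairs $(\Gamma,\Pi)$ correspond to polynomials $\Phi$ of degree at most $k$ with $\Phi(0)=I$, through $\Pi=-\Phi(1)$. Let $\Phi$ be admissible and let $P$ be the orthogonal projector onto $\ker\Pi$. Then

$$\Psi(z)=\Phi(z)(I-P)+\Phi(z)P/(1-z)$$

is a polynomial with $\Psi(0)=I$, $\deg\Psi P\le k-1$ and $\Phi(z)=\Psi(z)(I-zP)$. By admissibility, $\det\Psi\ne0$ on $|z|\le1$.

The polynomials $\Psi(sz)(I-zP)$, $0\le s\le1$, have degree at most $k$ and are admissible. They join $\Phi$ to $I-zP$. The orthogonal projectors of a given rank form a connected set.

*Part (ii).* For $\Pi=\alpha\beta'$,

$$f_\Pi(\lambda)=\det(\lambda I-\Gamma_1)\{\lambda-1-\beta'(\lambda I-\Gamma_1)^{-1}\alpha\}.$$

Let $O$ be the open set of pairs $(\alpha,\beta)$ for which this is Schur. Fix $\alpha\ne0$. Let $m_\alpha$ be the monic polynomial of least degree with $m_\alpha(\Gamma_1)\alpha=0$. Let $n$ be its degree and $\sigma$ the sum of its zeros.

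The vectors $\alpha,\dots,\Gamma_1^{n-1}\alpha$ are independent. Hence $\beta\mapsto b=m_\alpha(\lambda)\,\beta'(\lambda I-\Gamma_1)^{-1}\alpha$ is a linear surjection onto the real polynomials of degree below $n$. Moreover,

$$f_\Pi=\frac{\det(\lambda I-\Gamma_1)}{m_\alpha}\,\{(\lambda-1)m_\alpha-b\}. \tag{3}$$

The second factor ranges over all real monic polynomials of degree $n+1$ whose zeros sum to $1+\sigma$. The Schur polynomials among these form a connected set, since their zeros can be contracted linearly to their mean. This set is nonempty if and only if $|1+\sigma|<n+1$.

So the projection of $O$ onto $\alpha$ is an open map with connected fibres, and the components of $O$ correspond to those of its image $O_1$. A vector $\alpha\ne0$ lies in $O_1$ if and only if the first factor in (3) is Schur and $|1+\sigma|<n+1$. For stable $\Gamma$ both conditions always hold. Then $O_1=\mathbb R^p\setminus\{0\}$, which is connected.

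*Part (iii).* The zeros of $f_\Pi$ sum to $1+\operatorname{tr}\Gamma_1$, so the stated condition is necessary. If it holds, $O_1$ contains every $\alpha$ with $n=p$.

The remaining vectors form one hyperplane for each real eigenvalue $\gamma$, together with subspaces of codimension two. The hyperplanes have independent normals. By the criterion above, the generic points of the hyperplane of $\gamma$ lie in $O_1$ exactly when $\gamma$ is not counted in $u$. If $\gamma$ is counted, the whole hyperplane misses $O_1$, because $O_1$ is open.

Thus $O$ has $2^u$ components, indexed by signs. Passing to $\alpha\beta'$ identifies opposite sign patterns. ∎

### Proof of Theorem 2

*Part (i).* Write $\lambda=1+\epsilon x$ with $\epsilon>0$ small. For $a\in\{1,3\}$, define real numbers $a_\epsilon,b_\epsilon$ by $b_\epsilon-1+ia_\epsilon=ia(1+i\epsilon)^{3-k}$, and put

$$g_a(\lambda)=\epsilon^3\lambda^{k-3}x(x^2+a_\epsilon x+b_\epsilon).$$

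This is monic of degree $k$ in $\lambda$ and vanishes at one. At $\lambda_0=1+i\epsilon$, which has modulus above one, it equals $-a\epsilon^3$. As $\epsilon\to0$, $\epsilon^{-3}g_a\to xh_a(x)$, where $h_a=x^2+ax+1$.

Take $G=\operatorname{diag}(g_1,g_3,g_1,\dots,g_1)$, so that $G(\lambda_0)$ is real. For $w\in\mathbb R^2\setminus\{0\}$, let

$$\Pi_w=-\epsilon^3\operatorname{diag}\left(\begin{pmatrix}w_1&w_1\\w_2&w_2\end{pmatrix},\ \tfrac12I_{r-1},\ 0_{p-r-1}\right).$$

These matrices have rank $r$ and a common row space. The first block of $G-\Pi_w$ has determinant $g_1g_3+\epsilon^3(w_1g_3+w_2g_1)$. After division by $\epsilon^6$, this tends to $xF_w(x)$, where $F_w=xh_1h_3+w_1h_3+w_2h_1$. In particular,

$$F_{(0,1)}=(x^2+x+1)(x^3+3x^2+x+1),\qquad F_{(-2,11)}=x^5+4x^4+5x^3+13x^2+6x+9.$$

Both have all their zeros in $\operatorname{Re}x<0$. For the second, the first column of the Routh array is $1,\,4,\,7/4,\,31/7,\,6/31,\,9$. The scalar blocks have limits $x^3+x^2+x+\frac12$ and $xh_1$, whose nonzero zeros also lie in $\operatorname{Re}x<0$.

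As $\epsilon\to0$, $p(k-3)$ roots tend to zero. The other $3p$ are $1+\epsilon\{x+o(1)\}$, with $x$ a zero of one of the limits above. The $p-r$ zeros at $x=0$ correspond to the exact unit roots in (2). So both matrices are admissible for small $\epsilon$. In the same way, $\Gamma$ is stable.

At $\lambda_0$ the first block has determinant $\epsilon^6(3-3w_1-w_2)$. This equals $2\epsilon^6$ and $-2\epsilon^6$ in the two cases. The other blocks are nonzero there and do not depend on $w$. Lemma 1(i) applies.

*Part (ii).* Let $\omega=(2k-3)\pi/(2k-1)$. Along the unit circle, the imaginary part of $(1-z)/z^k$ changes sign at $e^{i\omega}$. So there are non-real points $z_0$ with $|z_0|<1$, arbitrarily near $e^{i\omega}$, at which $c=(1-z_0)/z_0^k$ is real.

Also $e^{ik\omega}=\pm e^{i(\pi+\omega)/2}$, and $\arg(1+e^{i(\pi+\omega)/2})=(\pi+\omega)/4>\pi/3$. We can therefore fix such a $z_0$ and a $\rho\in(-1,1)$ with $\arg(1+\rho z_0^k)=\pi/3$. Then $(1+\rho z_0^k)^3<0$, and

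$$\psi(z)=(1-z)\{1-(1+\rho z^k)^3\}/z^k$$

is a polynomial of degree $2k+1$ that is real at $z_0$.

Put $u=z^2-2(\operatorname{Re}z_0)z$ and $v=z(u+|z_0|^2)$. Both vanish at zero and are real at $z_0$. The $2k+1$ polynomials $1,u,v,u^2,uv,\dots,u^k,u^{k-1}v$ have degrees $0,2,3,\dots,2k+1$. They are thus a basis of the real polynomials of degree at most $2k+1$ that are real at $z_0$. Stack them in a vector $b(z)$, padded with zeros to length $p$.

Each basis element after the first is $u$ or $v$ times an earlier one. So $b=e_1+N(z)b$ for a strictly lower triangular $N$ with entries in $\{0,u,v\}$. Take $\Gamma(z)=I-N(z)$, which has degree $3\le k-1$. Then $G(1/z_0)=c\,\Gamma(z_0)$ is real, and for $\Pi=e_1\beta'$,

$$\det\Phi(z)=(1-z)^{p-1}\{1-z-z^k\beta'b(z)\}.$$

For small $\theta>0$, choose two vectors $\beta$ with $\beta'b=-\theta$ and $\beta'b=\psi-\theta$. The last factor becomes

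$$1-z+\theta z^k\qquad\text{and}\qquad(1-z)(1+\rho z^k)^3+\theta z^k.$$

At $\theta=0$, the only zero of either in $|z|\le1$ is a simple zero at one. It moves to the right as $\theta$ increases, so both matrices are admissible.

The two values of $\chi_\Pi(1/z_0)$ are $c^{p-1}(c+\theta)$ and $c^{p-1}\{c(1+\rho z_0^k)^3+\theta\}$. They have opposite signs, and Lemma 1(i) applies. Finally, conjugating all coefficients by $\operatorname{diag}(1,\epsilon,\dots,\epsilon^{p-1})$ preserves the roots and the vector $e_1$, and makes the $\Gamma_i$ as small as desired. ∎

### Proof of Theorem 3

*Part (i).* Write $\Pi=\alpha(I_r,C')$ with $(\alpha,C)\in\mathbb R^d$. This chart is dense among the matrices of rank $r$, so it meets every class. The coefficients of $f_\Pi$ have degree at most $2r$ in $(\alpha,C)$.

Let $\lambda_i$ be the zeros of $f_\Pi$, and put $\mathcal R=\prod_{i,j}(1-\lambda_i\lambda_j)$. This is the resultant of $f_\Pi$ and its reversal, so it is a polynomial in $(\alpha,C)$ of degree at most $D=4rpk$. It is nonzero where $f_\Pi$ is Schur and vanishes on the boundary of that set. The Schur set is therefore a union of components of $\{\mathcal R\ne0\}$.

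By Warren (1968, Theorem 2), the complement of the zero set of a real polynomial of degree at most $D$ in $\mathbb R^d$ has at most $6(2D)^d$ components. This proves (i).

Part (ii) uses a quantitative form of the standard lifting of matrices through elementary factors.

**Lemma 2.** *Let finitely many points $z_j\in\mathbb C$ be given, distinct and with no two conjugate, together with orders $n_j$. Let $L$ be the sum of the $n_j$, counting non-real points twice. Let $U_j$ be an analytic $p\times p$ germ at $z_j$ with $\det U_j\equiv1$, real if $z_j$ is real. Then there is a real polynomial matrix $U$ with $\det U\equiv1$, $\deg U\le\frac32p^2(L-1)$ and $U-U_j=O((z-z_j)^{n_j})$ for all $j$.*

*Proof.* Reduce an $l\times l$ germ of determinant one as follows.

1. Add multiples, possibly zero, of each of the first $l-1$ rows to the last row, so that its first entry is nonzero at the point.
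2. Add an analytic multiple of the last row to the first, so that the corner entry is one.
3. Clear the rest of the first row and column.

This takes $3l-2$ elementary operations, whose positions do not depend on the germ. Repeating for $l=p,\dots,2$ gives $U_j=\prod_\nu(I+t_{j\nu}(z)E_\nu)$. There are at most $\frac32p^2$ factors, and the off-diagonal matrix units $E_\nu$ do not depend on $j$.

Hermite interpolation gives real polynomials $t_\nu$ of degree below $L$ with $t_\nu-t_{j\nu}=O((z-z_j)^{n_j})$ for all $j$. Take $U=\prod_\nu(I+t_\nu E_\nu)$. ∎

*Part (ii), Step 1: the walls.* Let $m=\lceil k/(88p^4)\rceil$, so that $22p^4(m+1)\le k-1$.

A matrix of rank $r$ near $Q^0=-\operatorname{diag}(I_r,0)$ is determined by the $d$ entries in its first $r$ rows and columns. Give each of these entries $m$ values, and let $\mathcal Q$ be the resulting set of $m^d$ matrices. Take the values so near those of $Q^0$ that every member of $\mathcal Q$ has $r$ eigenvalues with negative real part.

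For each of the $d$ entries, choose $m+1$ levels that strictly interlace its values. For each other entry, choose two levels that strictly enclose its values. Take all levels nonzero. This gives walls

$$\{Q:Q_{a_jb_j}=c_j\},\qquad j=1,\dots,n,\qquad n\le p^2(m+1).$$

They cut a compact box $\mathcal K\subset\mathbb R^{p\times p}$ into smaller boxes, and the members of $\mathcal Q$ lie in the interiors of different ones. Fix $\kappa>0$ with $(Q_{a_jb_j}-c_j)^2\ge2\kappa$ for all $j$ and all $Q\in\mathcal Q\cup\{0\}$.

*Step 2: the short-run polynomial.* Choose distinct points $z_1,\dots,z_n$ on the open upper unit semicircle, and put

$$q(z)=\prod_j(1-2z\operatorname{Re}z_j+z^2),\qquad D(z)=\operatorname{diag}(q,1,\dots,1),\qquad s(z)=\frac{z^k}{1-z}.$$

Near $z_j$, write $z=z_je^{i\zeta}$ and $g=\zeta+iM\zeta^2$, where $M>0$ is chosen in Step 3. Let $P_j,R_j$ be rotation matrices with $P_je_1=e_{a_j}$ and $R_je_1=e_{b_j}$. Both $g$ and $q$ have a simple zero at $z_j$. Hence

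$$U_j=P_j\operatorname{diag}\left(\frac{sg}{q},\ \frac{q}{gs^{p-1}},\ s,\dots,s\right),\qquad V_j=R_j'$$

are analytic germs of determinant one.

Apply Lemma 2 to obtain $U$ and $V$ that match these germs up to $O(\zeta^3)$ and satisfy

$$U(0)=V(0)=V(1)=I,\qquad U(1)=q(1)^{1/p}D(1)^{-1}.$$

Here $L=6n+2$. The polynomial $\Gamma^0=UDV$ has degree at most $3p^2(6n+1)+2n\le22p^2n\le k-1$. It satisfies $\Gamma^0(0)=I$, $\Gamma^0(1)=q(1)^{1/p}I$ and $\det\Gamma^0=q$. Near $z_j$,

$$P_j'\,s^{-1}\Gamma^0R_j=\operatorname{diag}(g,H_j(\zeta))+O(\zeta^3),\qquad H_j=\operatorname{diag}\left(\frac{q}{gs^p},1,\dots,1\right). \tag{4}$$

The matrix $H_j(0)$ is invertible and does not depend on $M$.

By Hermite interpolation, choose real polynomial matrices $\Gamma^1,\Gamma^2$ of degree at most $4n$ that vanish at zero and satisfy, near each $z_j$,

$$s^{-1}\Gamma^1=c_je_{a_j}e_{b_j}'+O(\zeta^2),\qquad s^{-1}\Gamma^2=-iM\kappa\,e_{a_j}e_{b_j}'+O(\zeta). \tag{5}$$

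For small $\eta>0$, take $\Gamma(z)=\Gamma^0+\eta\Gamma^1+\eta^2\Gamma^2$ and $\Pi=\eta Q$, with $Q\in\mathcal K\cup\{0\}$. All estimates below are uniform in $Q$.

*Step 3: the zeros near $z_j$.* As $\eta\to0$, $\det\Phi\to(1-z)^pq(z)$. By Rouché's theorem, the zeros of $\det\Phi$ in $|z|\le2$ consist of $p$ near one and one near each $z_j$ and $\bar z_j$. The zero $z_j$ of the limit is simple, so the nearby zero has $\zeta=O(\eta)$.

Partition $\tilde Q=P_j'QR_j$ after its first row and column, and put

$$y=Q_{a_jb_j}-c_j,\qquad \rho_j(Q)=\tilde Q_{12}H_j(0)^{-1}\tilde Q_{21}.$$

We have $z^{-k}\Phi=s^{-1}\Gamma(z)-\eta Q$. By (4) and (5), the vanishing of the Schur complement of the lower block reads

$$\zeta+iM\zeta^2=\eta y+iM\kappa\eta^2+\eta^2\rho_j(Q)+O(\eta^3).$$

Hence $\zeta=\eta y+O(\eta^2)$. Since $y$ is real,

$$\log|z|=-\operatorname{Im}\zeta=\eta^2\{M(y^2-\kappa)-\operatorname{Im}\rho_j(Q)\}+O(\eta^3). \tag{6}$$

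The function $\rho_j$ does not depend on $M$. Choose $M$ with $M\kappa>\max_j\sup_{\mathcal K}|\rho_j|$, and then take $\eta$ small.

On the $j$th wall, $y=0$ and (6) is negative. So $\eta Q$ is explosive whenever $Q\in\mathcal K$ lies on a wall. For $Q\in\mathcal Q\cup\{0\}$, (6) is positive for every $j$. The case $Q=0$, where $\det\Phi=(1-z)^p\det\Gamma(z)$, shows that $\Gamma$ is stable.

*Step 4: the zeros near one.* Let $Q\in\mathcal Q$. Locally uniformly in $x$,

$$\eta^{-1}\Phi(1+\eta x)\to-q(1)^{1/p}xI-Q.$$

So $r$ of the zeros near one have the form $1+\eta\{x+o(1)\}$ with $\operatorname{Re}x>0$, and lie outside the unit disc. By (2), the remaining $p-r$ equal one. Thus $\eta Q$ is admissible.

The $m^d$ matrices $\eta Q$ lie in different boxes with explosive boundaries, so they are pairwise separated. Stability, admissibility of finitely many matrices and explosiveness on a compact set all persist under small changes of $\Gamma$. ∎

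### Proof of Theorem 4

*Part (i).* There are $\Gamma^{(n)}\to\Gamma$ in $\mathcal S$ such that all values of the path lie in one class of $\mathcal A_r(\Gamma^{(n)})$. A class is a connected manifold. It therefore contains a $C^\infty$ path that is constant on $[0,\delta^*]$ and takes the values $\Pi(t/T)$ at the finitely many points $t/T$.

With $\Gamma^{(n)}$, this path satisfies $H_0$. The corresponding Gaussian laws of the sample converge in total variation to the true law. So the true rejection probability is a limit of null rejection probabilities.

*Part (ii), size.* Below, $c$ denotes positive constants that depend only on $p$, $k$ and $K$.

Least squares gives $\hat\Sigma\le (t^*)^{-1}\sum_{t\le t^*}\varepsilon_t\varepsilon_t'$ in the positive semidefinite order. So $\hat\Sigma\le(1+T^{-1/4})\Sigma$ with probability tending to one, uniformly. On this event, for large $T$, a fitting candidate satisfies

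$$\sum_te_t'\Sigma^{-1}e_t\le T(p+2T^{-1/8}). \tag{7}$$

There are $\exp\{O(T^{2/3}\log T)\}$ candidates. It suffices to show that (7) has probability at most $\exp(-cT/\log^9T)$ for each candidate at distance more than $1/\log T$ from the true sequence.

Fix such a candidate, and let $\Delta_t^2$ be the $t$th summand in $\operatorname{dist}_T^2$. Consider the block $B=\{t-k,\dots,t\}$, with $t>k$, and let $n=p(k+1)$. Stacking over the block gives $\varepsilon_B=\mathbf AX_B$ and $e_B=\tilde{\mathbf A}X_B$, up to terms determined by the past. Both matrices are unit lower triangular. Their last block rows contain all the autoregressive coefficients at date $t$, which determine $(\Gamma,\Pi_t)$ and $(\tilde\Gamma,\tilde\Pi_t)$ linearly.

Given the past, $\xi=(I\otimes\Sigma^{-1/2})e_B$ is Gaussian with covariance $SS'$, where

$$S=(I\otimes\Sigma^{-1/2})(I+E)(I\otimes\Sigma^{1/2}),\qquad E=\tilde{\mathbf A}\mathbf A^{-1}-I.$$

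If $\|E\|\le\frac12$, then $\|\tilde{\mathbf A}-\mathbf A\|=\|E(I+E)^{-1}\tilde{\mathbf A}\|\le2\|E\|\|\tilde{\mathbf A}\|$. Since $\|\tilde{\mathbf A}\|=O(\log T)$, it follows in all cases that

$$x_B:=\min\{1,\|S-I\|^2\}\ge c\,\Delta_t^2/\log^2T.$$

The matrix $S$ is unit lower triangular, so $\det SS'=1$ and $\operatorname{tr}SS'=n+\|S-I\|^2$. By the arithmetic–geometric mean inequality, the $j$th elementary symmetric function of the eigenvalues of $SS'$ is at least $\binom nj$. Hence $\det(I+\nu SS')\ge(1+\nu)^n+\nu x_B$ for $0<\nu\le1$. Whatever the conditional mean of $\xi$,

$$2\log \mathbb E\big[e^{-\nu\|\xi\|^2/2}\mid\text{past}\big]\le-\log\det(I+\nu SS')\le-n(\nu-\nu^2/2)-2^{-n-1}\nu x_B.$$

Choose the residue class of $t$ modulo $k+1$ that maximises $\sum_{t>k}\Delta_t^2$. Its blocks are disjoint, cover at least $T-2k$ dates, and satisfy $\sum_Bx_B\ge cT/\log^4T$. Iterated conditioning and Markov's inequality bound twice the log-probability of (7) by

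$$\nu T(p+2T^{-1/8})-p(T-2k)(\nu-\nu^2/2)-c\nu T/\log^4T.$$

With $\nu=\log^{-5}T$, this is at most $-cT/\log^9T$ for large $T$, as required.

*Part (ii), power.* The first task is to bound the process. On a smooth piece, let $\mathbf M(\delta)$ be the companion matrix and $P(\delta)$ its spectral projector for the eigenvalue one. That eigenvalue is semisimple, because $\dim\ker\Pi=p-r$. Define

$$\|x\|_\delta^2=\|Px\|^2+\sum_{j\ge0}\|(\mathbf M-P)^j(I-P)x\|^2.$$

This norm is uniformly equivalent to the Euclidean norm and is Lipschitz in $\delta$. The matrix $\mathbf M(\delta)$ does not increase it. A product of consecutive companion matrices within a piece therefore has norm at most $C(1+C/T)^T$. There are finitely many pieces, so all such products are bounded, and $\max_t\mathbb E\|X_t\|^2=O(T^2)$.

Split each piece into blocks of about $2T^{1/3}$ dates. Use a linear Taylor approximation to $\Pi(\cdot)$ on each block, and round all coefficients to the grid. For large $T$, this gives a candidate whose coefficients are uniformly within $O(T^{-4/3})$ of the truth. Its residuals satisfy $\max_t\mathbb E\|e_t-\varepsilon_t\|^2=O(T^{-2/3})$.

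The pre-intervention sample follows an $I(1)$ VAR with constant coefficients, for which $\hat\Sigma=\Sigma+O_p(T^{-1/2})$ (Sims, Stock and Watson, 1990). Hence $T^{-1}\sum_t e_t'\hat\Sigma^{-1}e_t=p+O_p(T^{-1/3})$, and the candidate fits with probability tending to one.

It remains to show that the true sequence stays at a positive distance from $H_0$. Suppose instead that, along a subsequence, null sequences with short-run coefficients $\Gamma^{(T)}$ approach it in $\operatorname{dist}_T$. Then $\Gamma^{(T)}\to\Gamma$.

The closure of the image of the $j$th piece is compact and connected. It has a connected neighbourhood $N_j$, among matrices of rank $r$, whose closure is a compact subset of $\mathcal A_r(\Gamma)$. For large $T$, $N_j\subset\mathcal A_r(\Gamma^{(T)})$. Each piece has positive length, so the null path also takes a value in every $N_j$.

The null path stays in one class of $\mathcal A_r(\Gamma^{(T)})$. That class then contains every $N_j$, and hence all values of the true path. This contradicts the assumption that the break is forced. So for large $T$ the candidate is at distance more than $1/\log T$ from $H_0$, and the test rejects with probability tending to one. ∎
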